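# Sharp limitations of shallow nets approximation in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation by sums of $n$ ridge functions, that is, by shallow nets with arbitrary activations, in reproducing kernel Hilbert spaces on the ball of $\mathbf R^d$. Earlier results give the order of the error for Sobolev kernels, and leave an unspecified constant in the exponent for smoother kernels. We find the exact asymptotics of the typical error, constant included, when the eigenvalues decay polynomially or like $e^{-ak^\gamma}$ with $\gamma<1/2$. In these cases, optimizing the directions is asymptotically useless. For $\gamma>1/2$ and $d\ge3$, it gains more than any power of $n$. For $d\ge4$ we determine this gain: with $\nu=((d-1)!\,n)^{1/(d-1)}$, shallow nets perform like polynomials of degree $\nu+(1+o(1))\sqrt{2\nu}$, both almost surely and in the worst case.

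*Keywords:* Shallow nets, ridge functions, reproducing kernel Hilbert space, exact asymptotics

## 1. Introduction

A comparison between deep and shallow nets needs precise knowledge of what shallow nets cannot do. With a suitable activation, a net with two hidden layers and a fixed number of neurons approximates every continuous function on a compact set [13]. A net with one hidden layer of $n$ neurons is a sum of $n$ ridge functions, and so obeys lower bounds that no activation can remove [11].

Minimax lower bounds exhibit one hard function. Maiorov, Meir and Ratsaby [12] showed that hard functions are typical at Sobolev smoothness, and Lin [10] extended their argument to reproducing kernel Hilbert spaces (RKHSs). His theorem compares $n$ ridge functions with polynomials of degree $c'n^{1/(d-1)}$, where $c'$ is unspecified. For a Sobolev kernel this gives the order of the error. For an analytic kernel it does not give even the leading term of its logarithm.

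In this paper we sharpen Lin's theorem in both regimes, using measures that are carried by the ball of the RKHS. The lower bounds follow from a covering of the subspaces spanned by ridge functions. The upper bound for smooth kernels requires a new representation of all real polynomials by unusually few ridge functions.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 constructs the directions needed for the upper bound. Section 5 contains the proofs of the main results.

## 2. Main results

Let $d\ge2$ and $m=d-1$, and let $\mathbf B^d$ be the unit ball of $\mathbf R^d$. We approximate by elements of
$$N_n=\Big\{\sum_{i=1}^n\phi_i(\xi_i\cdot x):\ \xi_i\in\mathbf S^{d-1},\ \phi_i\in L^2([-1,1])\Big\}.$$

### 2.1. Reproducing kernel Hilbert spaces

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\mathbf B^d$. Let $\mathcal V_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$ for the norm $\|\cdot\|$ of $L^2(\mathbf B^d)$. Its dimension is $D_k=\binom{k+m}{m}$. Write $f_k$ for the projection of $f$ onto $\mathcal V_k$.

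As in [10], the RKHS $\mathcal H_K$ and the space $\mathcal H^*$ in which the error is measured have the norms
$$\|f\|_K^2=\sum_{k\ge0}\frac{\|f_k\|^2}{\beta_k},\qquad \|f\|_*^2=\sum_{k\ge0}\frac{\|f_k\|^2}{\alpha_k}.$$
Here $0<\beta_k\le\alpha_k$, and both $\alpha_k$ and $\lambda_k:=\beta_k/\alpha_k$ are nonincreasing. Put
$$\mathcal H_K^R=\{f:\|f\|_K\le R\},\qquad E_n(f)=\inf_{g\in N_n}\|f-g\|_*.$$
For $n\ge d$, define the integer $s\ge1$ and the number $\nu$ by
$$D_s\le n<D_{s+1},\qquad \nu=(m!\,n)^{1/m}.$$
Then $s\le\nu\le s+d$.

We call a probability measure on $\mathcal H^*$ *isotropic* if it is the law of
$$f=\sum_{k\ge0}\sqrt{\alpha_k}\,b_ku_k.\tag{2.1}$$
Here the $u_k$ are independent and uniform on the $L^2$ unit spheres of the $\mathcal V_k$, and $(b_k)$ is a random nonnegative square-summable sequence independent of $(u_k)$. Thus $b_k=\|f_k\|_*$.

For $0<\delta\le1$, let $\rho_\delta$ be the isotropic measure with
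$$b_k^2=R^2\lambda_kw_k,\qquad w_k=(k+1)^{-\delta}-(k+2)^{-\delta}.$$
Since $\sum w_k=1$, it is carried by the sphere $\|f\|_K=R$. It depends on neither $n$ nor $\mathcal H^*$.

### 2.2. Results and remarks

Set $\kappa_2=0$, $\kappa_3=1/2$, and $\kappa_d=1$ for $d\ge4$.

**Theorem 2.1.** *There is $C=C(d)$ such that the following hold for all $\mathcal H_K$, $\mathcal H^*$ as above and all $n\ge d$.*

*(a) If $k$ is an integer with $0\le k\le s+\kappa_d\sqrt{2s}-Cs^{1/4}$, then $\mathcal P_k\subset N_n$, and every $f\in\mathcal H_K^R$ satisfies*
$$E_n(f)^2\le R^2\lambda_{k+1}.$$

*(b) If $k=s+\sqrt{2s}+\Delta$ is an integer with $\Delta\ge3$, then*
$$E_n(f)^2\ge\delta R^2\lambda_k\,k^{-C(1+\sqrt s/\Delta)}$$
*with $\rho_\delta$-probability at least $1-\exp(-n(k-s)^2/(12s))$.*

The power of $k$ lost in (b) is negligible for rapidly decaying eigenvalues. For slow decay the next theorem is sharper. Define
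$$\Phi_{n,M}(f)^2=\sum_{s<k\le M}\Big(1-\frac n{D_k}\Big)\|f_k\|_*^2,\qquad \Phi_n=\Phi_{n,\infty},\qquad \sigma_n(f)=\sup_{k>s}\frac{\|f_k\|_*}{\sqrt{D_k}}.$$

**Theorem 2.2.** *There is $C=C(d)$ such that, for every isotropic measure, all integers $n\ge d$ and $M>s$, and all $t\ge C\sqrt{n\log M}$,*
$$\Phi_{n,M}(f)-t\sigma_n(f)\le E_n(f)\le\Phi_n(f)+t\sigma_n(f)$$
*with probability at least $1-e^{-t^2/32}$. The upper bound holds even with the $n$ directions fixed in advance, for almost every choice of them.*

**Corollary 2.3.** *Let $r,a>0$. The following hold for $\rho_\delta$-almost every $f$ as $n\to\infty$.*

*(i) If $\lambda_k\sim k^{-r}$, then*
$$E_n(f)^2\sim\Phi_n(f)^2\sim\frac{\delta mR^2}{(r+\delta)(r+\delta+m)}\,\nu^{-r-\delta}.$$

*(ii) If $\lambda_k=e^{-ak^\gamma}$ with $0<\gamma<1/2$, then*
$$E_n(f)^2\sim\Phi_n(f)^2\sim\frac{\delta mR^2}{a^2\gamma^2}\,\nu^{-\delta-2\gamma}e^{-a\nu^\gamma}.$$

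*(iii) If $\lambda_k=e^{-ak^\gamma}$ with $\gamma>1/2$, and $d\ge4$, then*
$$-\log E_n(f)^2=a\nu^\gamma+\big(\sqrt2\,a\gamma+o(1)\big)\nu^{\gamma-1/2}.$$

*The formula in (iii) also holds for the supremum of $E_n(f)^2$ over $\mathcal H_K^R$. In case (i), for each fixed $0<\varepsilon<1/2$,*
$$-\log\rho_\delta\{|E_n/\Phi_n-1|>\varepsilon\}\asymp n^{d/(d-1)}.\tag{2.2}$$

In (i), some loss relative to $\nu^{-r}$ is unavoidable for a fixed measure on $\mathcal H_K$. Indeed, $\mathcal P_s\subset N_n$ gives $E_n(f)^2=o(\lambda_s)$ for every $f\in\mathcal H_K$. The loss disappears if the measure may depend on $n$.

**Corollary 2.4.** *Let $x>1$ and $0<\theta<1-x^{-m}$. There are $c,n_0>0$, depending only on $d,x,\theta$, with the following property. For $n\ge n_0$, some isotropic measure on $\mathcal H_K^R$ satisfies $E_n(f)^2\ge\theta R^2\lambda_{\lfloor xs\rfloor}$ with probability at least $1-e^{-cn^{d/(d-1)}}$.*

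For $d\ge3$, the exponent $\gamma=1/2$ is the threshold at which free directions begin to help. Under $\rho_\delta$, any fixed directions give mean square error at least $\Phi_n^2\ge b_{s+1}^2/D_{s+1}$, because they span at most $n$ dimensions of each $\mathcal V_k$ (see Section 5). Below the threshold, $E_n/\Phi_n\to1$. Above it, Theorem 2.1(a) gives $E_n/\Phi_n\le\exp(-cs^{\gamma-1/2})$ for large $n$.

We do not determine the exact asymptotics at $\gamma=1/2$. For $d=2,3$, the theorems only place the coefficient of $\nu^{\gamma-1/2}$ in (iii) between $\kappa_d\sqrt2\,a\gamma$ and $\sqrt2\,a\gamma$.

## 3. Comparisons and related work

Maiorov [11] determined the minimax order of ridge approximation on Sobolev classes. Geuchen, Salanevich, Schavemaker and Voigtlaender [6] treat other $L^p$ norms and multivariate ridge functions. The probabilistic order is due to Maiorov, Meir and Ratsaby [12]. All these estimates hold up to constant factors. For analytic targets on the sphere, Li, Mao and Xu [9] recently obtained rates with prescribed directions.

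In our notation and normalization, Lin [10, Theorem 2.1] states that, for some probability measure,
$$\tfrac14R^2\lambda_{c'n^{1/m}}\le E_n(f)^2\le R^2\lambda_{c'n^{1/m}}\tag{3.1}$$
with probability at least $1-e^{-cn^{d/(d-1)}}$. Our results improve this in three respects.

First, Corollary 2.3 replaces (3.1) by asymptotic formulas. Part (iii) also shows that the two occurrences of $c'$ must in general be read as different constants.

Second, our measures are carried by $\mathcal H_K^R$. In [10] the blocks $\sum_{2^j<k\le2^{j+1}}f_k$ are independent and uniform in $L^2$ balls of radius $R\beta_{2^j}^{1/2}$. Each block has $K$-norm at least $R/2$ with probability at least $1/2$, so that measure gives mass zero to $\mathcal H_K$. Corollary 2.4 gives a lower bound of the form (3.1) on the ball itself, with explicit constants. Theorem 2.2 also applies to Lin's measure whenever it is carried by $\mathcal H^*$.

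Third, (2.2) shows that the exponent $d/(d-1)$ in the confidence is exact under $\rho_\delta$.

Oskolkov [14, 15] compared free and equally spaced directions on the disc, in particular for radial and harmonic functions. The degree-by-degree reduction in Lemma 5.1 goes back to his work and to Petrushev [16].

The classical inclusion $\mathcal P_s\subset N_n$ is the one used in [10]. Białynicki-Birula and Schinzel [1] proved that $D_{k-1}$ ridge functions represent every polynomial of degree $k$, a gain of one degree. Comon, Qi and Usevich [3] improved this when the dimension is large compared with the degree. For fixed $d\ge4$, Theorem 2.1(a) gains $(1-o(1))\sqrt{2s}$ degrees, and part (b) shows that this is optimal. A parameter count suggests this number, but does not provide representations of all polynomials with real directions. The general bound of twice the generic rank [2] loses far more than the whole gain.

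Several tools below are borrowed. Sign counting comes from Warren [19] and was applied to ridge functions in [11]. Condition (4.1) is the dual form of Terracini's lemma. Deducing surjectivity from a submersion and homogeneity is a known device, used for sums of powers in [20]. The nodes of Lemma 4.1 are those of a lattice rule [17], and the lattice imitates the Pythagorean tiling by two sizes of squares. Lemma 4.2 is in the spirit of Viro's patchworking [18] and Draisma's tropical method [5].

## 4. Construction of the directions

Throughout this section $m\ge2$. Let $F_0,\dots,F_L$ be finite-dimensional spaces of smooth real functions on $\mathbf R^m$. Given nodes $z_1,\dots,z_N\in\mathbf R^m$ and real weights $c_{j,i}$, let $\Psi(z,c)\in\bigoplus_jF_j^*$ be the list of functionals
$$F_j\ni g\longmapsto\sum_{i=1}^Nc_{j,i}\,g(z_i).$$
We call $(z,c)$ a *regular null rule* if $\Psi(z,c)=0$ and the differential of $\Psi$ at $(z,c)$ is surjective. By duality, surjectivity means that, for $g_j\in F_j$,
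$$g_j(z_i)=0\ \ \forall i,j,\quad \sum_jc_{j,i}\nabla g_j(z_i)=0\ \ \forall i\quad\Longrightarrow\quad g_j=0\ \ \forall j.\tag{4.1}$$

If such a rule exists, the image of $\Psi$ contains a neighbourhood of zero. Since $\Psi$ is linear in $c$, it is then onto.

Regular null rules persist under smooth invertible changes of variables. After rescaling the weights, they also persist when each $F_j$ is multiplied by a smooth function that does not vanish at the nodes.

Let $\mathcal Q_a$ be the space of polynomials on $\mathbf R^m$ of degree less than $a$ in each variable. Let $\Pi_k$ be the space of those of total degree at most $k$.

**Lemma 4.1.** *There is $C_0=C_0(m)$ with the following property. Let $A$ be odd, let $h\ge2$ be even, and let $h_0,\dots,h_L\in[0,h]$ be even integers such that*
$$h_0+\dots+h_L+C_0h\le A.\tag{4.2}$$
*Put $a_j=A+h_j$. Then $(\mathcal Q_{a_j})_j$ has a regular null rule whose nodes have nonzero coordinates. The number of nodes is*
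$$N=A(A+h+1)\quad(m=2),\qquad N=A^m+O_m(h^2A^{m-2})\quad(m\ge3).$$

*Proof.* Write $\chi_\mu(z)=e^{\mathrm i\mu\cdot z}$ and
$$P_j=\{\mu\in\mathbf Z^m:|\mu|_\infty\le(a_j-1)/2\},\qquad t_*=\tfrac12\sum_jh_j.$$
We first construct a rule for the spaces $T_j$ of real trigonometric polynomials with spectrum in $P_j$.

*Step 1: a lattice.* For $m\ge3$, let $B$ be the antisymmetric $m\times m$ matrix with $B_{il}=2^l$ for $i<l$. Let $\|B\|$ be its operator norm on $\ell^\infty$, and put
$$C_0=2\|B\|+4,\qquad G=AI+hB.$$
For $m=2$, put $C_0=1$ and $G=\operatorname{diag}(A,A+h+1)$.

Let $\omega_l=G\mathbf e_l$ and $\Lambda=G\mathbf Z^m$. The nodes will be the points of
$$Z=\{z\in(\mathbf R/2\pi\mathbf Z)^m:\chi_\omega(z)=1\text{ for all }\omega\in\Lambda\}.$$
Their number is $|\det G|$. This is as claimed, since $\operatorname{tr}B=0$. Two characters are equal on $Z$ if their frequencies are congruent modulo $\Lambda$, and are orthogonal on $Z$ otherwise.

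We claim that
$$\omega\in\Lambda,\quad 0<|\omega|_\infty<A+h\quad\Longrightarrow\quad\omega\in\{\pm\omega_1,\dots,\pm\omega_m\}.\tag{4.3}$$
This is clear for $m=2$. Let $m\ge3$ and $\omega=Gv$. If $|v|_\infty\ge2$, then $|\omega|_\infty\ge2(A-h\|B\|)\ge A+h$.

Suppose that $v\in\{0,\pm1\}^m$ has at least two nonzero entries. The integers $v_i(Bv)_i$ sum to zero by antisymmetry. For the first $i$ in the support of $v$, this integer is a nonempty signed sum of distinct powers of two, hence nonzero. So $v_i(Bv)_i\ge1$ for some $i$, and then $v_i(Gv)_i\ge A+h$. This proves (4.3). In particular, every nonzero vector of $\Lambda$ has sup norm at least $A$.

*Step 2: unused frequencies.* Define
$$P_{j,l}=\{\mu\in P_j:\mu+\omega_l\in P_j\}.$$
For $m=2$ the sets $P_{j,2}$ are empty, so in Steps 2–4 we then consider only $l=1$. For each $l$ we find $\theta_l\in\mathbf Z^m$ such that
$$\theta_l+t\mathbf e_l\notin P_j+\Lambda\qquad\text{for all $j$ and all integers }|t|\le t_*.\tag{4.4}$$

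For $m=2$, take $\theta_1=(0,(A+h+1)/2)$.

For $m\ge3$, choose indices $i<i'$ different from $l$, and put $\theta=(\omega_i+\omega_{i'})/2$. Every element of $\theta+t\mathbf e_l+\Lambda$ has the form $Gv+t\mathbf e_l$, where $v_i,v_{i'}\in\mathbf Z+\frac12$ and the other entries of $v$ are integers. If $|v|_\infty\ge1$, then by (4.2) its sup norm is at least
$$A-h\|B\|-t_*\ge A/2+2h.$$
Otherwise $v=\pm\frac12\mathbf e_i\pm\frac12\mathbf e_{i'}$. Its coordinates $i$ and $i'$ are then $Av_i+hB_{ii'}v_{i'}$ and $Av_{i'}-hB_{ii'}v_i$. One of these has modulus $(A+hB_{ii'})/2\ge A/2+2h$.

Round $\theta$ to a nearest integer vector $\theta_l$. Since $A/2+2h-1/2>(a_j-1)/2$, we obtain (4.4).

*Step 3: packing the sets $P_{j,l}$.* Define the integers
$$t_j=-t_*+h_0+\dots+h_{j-1}+h_j/2.$$
We claim that, for fixed $l$, the vectors $\mu+t_j\mathbf e_l$, with $0\le j\le L$ and $\mu\in P_{j,l}$, are pairwise incongruent modulo $\Lambda$.

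The $l$th coordinate of $\omega_l$ is $A$, so $\mu\in P_{j,l}$ implies $|\mu_l+A/2|<h_j/2$. The intervals $(t_j-h_j/2,\,t_j+h_j/2)$ are disjoint and lie in $[-t_*,t_*]$. Hence the vectors are distinct, and their $l$th coordinates differ by at most $2t_*<A$.

For $m=2$, their second coordinates differ by less than $A+h$, which proves the claim.

For $m\ge3$ and $i\ne l$, both $\mu_i$ and $\mu_i+hB_{il}$ have modulus at most $(A+h-1)/2$. Thus $\mu_i$ lies in an interval independent of $j$, of length at most $A+h-1-4h<A$. All differences therefore have sup norm less than $A$, and the claim follows from Step 1.

*Step 4: the weights.* Let $W_j$ be the space of functions $c_j:Z\to\mathbf C$ such that $\sum_{z\in Z}c_j(z)\chi_\mu(z)=0$ for every $\mu\in P_j$. For $c\in\bigoplus_jW_j$, consider the condition
$$\text{the functions }c_j\chi_\mu\quad(0\le j\le L,\ \mu\in P_{j,l})\quad\text{are linearly independent on }Z.\tag{4.5}$$

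Fix $l$. The choice $c_j=\chi_{\theta_l+t_j\mathbf e_l}$ belongs to $W_j$ by Step 2, and satisfies (4.5) by Step 3. Hence some minor whose nonvanishing implies (4.5) is a nonzero polynomial on $\bigoplus_jW_j$.

The product of these polynomials over $l$ is nonzero. Each $W_j$ is closed under conjugation, so it is the complexification of its subspace of real functions. The product is therefore nonzero at some real $c$, which we fix. This $c$ annihilates the spaces $T_j$ and satisfies (4.5) for all $l$ at once.

*Step 5: regularity.* Let $g_j\in T_j$ satisfy the hypotheses of (4.1). Since $g_j$ vanishes on $Z$, its Fourier coefficients sum to zero on each coset of $\Lambda$.

By (4.3), distinct points of $P_j$ in one coset differ by some $\pm\omega_l$. No coset contains three points of $P_j$, since three vectors of the form $\pm\omega_l$ cannot sum to zero. Consequently
$$g_j=\sum_l(\chi_{\omega_l}-1)g_{j,l},$$
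where $g_{j,l}$ has spectrum in $P_{j,l}$. On $Z$ this gives $\nabla g_j=\mathrm i\sum_l\omega_lg_{j,l}$. The $\omega_l$ are linearly independent, so $\sum_jc_jg_{j,l}=0$ on $Z$ for each $l$. By (4.5), all $g_{j,l}$ vanish. This proves (4.1).

Finally, the spaces $T_j$ are translation invariant, so we may translate $Z$ until no coordinate is a multiple of $\pi$. The substitution $y_l=\tan(z_l/2)$ maps $T_j$ onto $\prod_l(1+y_l^2)^{-(a_j-1)/2}\mathcal Q_{a_j}$, and gives the required rule. ∎

The next lemma passes from coordinate degree to total degree.

**Lemma 4.2.** *Let $q\ge m$ and $1\le a_j\le\bar a$ be integers. Suppose that $(\mathcal Q_{a_j})_j$ has a regular null rule with $N$ nodes, all with nonzero coordinates. Then $(\Pi_{qa_j-1})_j$ has a regular null rule with*
$$D_{q\bar a-1}-\binom qm(\bar a^m-N)\tag{4.6}$$
*nodes.*

*Proof.* For a multi-index $\iota$ with $|\iota|=\iota_1+\dots+\iota_m<q$, put
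$$S_\iota(a)=\{\eta\in\{0,\dots,a-1\}^m:|\eta|<a(q-|\iota|)\}.$$
The sets $a\iota+S_\iota(a)$ partition the exponents of $\Pi_{qa-1}$, and $S_\iota(a)$ increases with $a$.

For each $\iota$ we choose a regular null rule for the spaces
$$\operatorname{span}\{z^\mu:\mu\in a_j\iota+S_\iota(a_j)\},\qquad 0\le j\le L.\tag{4.7}$$
There are $\binom qm$ indices with $|\iota|\le q-m$. For these, (4.7) equals $z^{a_j\iota}\mathcal Q_{a_j}$, and we use the given rule with rescaled weights.

For every other $\iota$, take $\#S_\iota(\bar a)$ nodes with nonzero coordinates that are unisolvent for the monomials with exponents in $S_\iota(\bar a)$. Give them zero weights. Condition (4.1) holds because $S_\iota(a_j)\subset S_\iota(\bar a)$. The total number of nodes is (4.6).

Now regard all nodes and weights as variables, and let $\tau>1$. In group $\iota$, multiply the $l$th coordinate of each node by $\tau^{2\iota_l}$. Multiply its $j$th weight by $\tau^{\sum_l(\iota_l-a_j\iota_l(\iota_l+1))}$. The contribution of this group to the $j$th functional at $z^\mu$ is thereby multiplied by $\tau^{\varphi_{j,\iota}(\mu)}$, where
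$$\varphi_{j,\iota}(\mu)=\sum_l\big(\iota_l(2\mu_l+1)-a_j\iota_l(\iota_l+1)\big).$$
Passing from $\iota_l-1$ to $\iota_l$ changes this exponent by $2\mu_l+1-2a_j\iota_l$. Its unique maximizer is therefore given by $\iota_l=\lfloor\mu_l/a_j\rfloor$. This is the index for which $\mu\in a_j\iota+S_\iota(a_j)$.

Divide the component $(j,\mu)$ of $\Psi$ by this maximal power of $\tau$. The resulting map is polynomial in the nodes, the weights and $1/\tau$. At $1/\tau=0$ it is the direct product of the maps for (4.7), so it has a zero with surjective differential. By the implicit function theorem, it has such a zero for all large $\tau$. For finite $\tau$ the rescalings are invertible, which proves the lemma. ∎

## 5. Proofs

We need two lemmas on the subspaces spanned by ridge functions. For $\xi\in\mathbf R^d$, let $\psi_k(\xi)$ be the projection of $(\xi\cdot x)^k$ onto $\mathcal V_k$.

Let $U_k$ be the orthogonal polynomials for the weight $(1-t^2)^{m/2}$ on $[-1,1]$. It is classical that $U_k(\xi\cdot x)\in\mathcal V_k$ when $|\xi|=1$; see [16]. Hence $\psi_k(\xi)$ is a nonzero multiple of this ridge function. Expanding $\phi$ in the $U_k$ shows that the $k$th component of $\phi(\xi\cdot x)$ is a multiple of $\psi_k(\xi)$.

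For $y=(y_1,\dots,y_n)\in(\mathbf R^m)^n$, set
$$V_k(y)=\operatorname{span}\{\psi_k(1,y_i):1\le i\le n\}.$$
Let $Q_k(y)$ be the orthogonal projection of $\mathcal V_k$ onto $V_k(y)^\perp$. Let $\Omega$ be the set of $y$ such that $\dim V_k(y)=\min(n,D_k)$ for every $k$.

The vectors $\psi_k(1,z)$, $z\in\mathbf R^m$, span $\mathcal V_k$. Thus the complement of $\Omega$ is a countable union of proper algebraic sets, and $\Omega$ is dense and of full measure. In particular, $\mathcal P_s\subset N_n$.

**Lemma 5.1.** *For $f$ as in (2.1), put*
$$X_{y,M}=\Big(\sum_{s<k\le M}b_k^2\|Q_k(y)u_k\|^2\Big)^{1/2}.$$
*For every finite $M>s$ and every $y^0\in\Omega$,*
$$\inf_{y\in\Omega}X_{y,M}\le E_n(f)\le X_{y^0,\infty}.$$

*Proof.* If $g\in N_n$ has directions $\xi_i$, then $g_k=\sum_ic_{k,i}\psi_k(\xi_i)$ for some coefficients $c_{k,i}$. Keep these coefficients for $k\le M$, and approximate the $\xi_i$ by multiples of $(1,y_i)$ with $y\in\Omega$. By continuity, $\|f-g\|_*\ge\inf_yX_{y,M}$.

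For the upper bound, use $\sum_{k\le M'}(I-Q_k(y^0))f_k\in N_n$ and let $M'\to\infty$. ∎

**Lemma 5.2.** *There is $C_1=C_1(d)$ with the following property. For $M>s$ and $0<\varepsilon\le1$, there is $Y\subset\Omega$ with $\#Y\le(M^{C_1}/\varepsilon)^{mn}$ such that every $y\in\Omega$ has some $y'\in Y$ with*
$$\|Q_k(y)-Q_k(y')\|_{\rm op}\le\varepsilon\qquad(s<k\le M).$$

*Proof.* We use a consequence of Warren's theorem [19]; see [7, Corollary 2.1]. A list of $N$ real polynomials of degree at most $L$ in $p$ variables takes at most $(8eLN)^p$ sign vectors in $\{-1,0,1\}^N$.

Let $A_k(y)$ be the matrix of the vectors $\psi_k(1,y_i)$ in an orthonormal basis of $\mathcal V_k$. For $k>s$ and $y\in\Omega$,
$$Q_k=I-A_k(A_k^TA_k)^{-1}A_k^T.$$
Each entry lies in $[-1,1]$ and has the form $P/\det(A_k^TA_k)$. The numerator and the positive denominator are polynomials in $y$ of degree at most $2Mn$.

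Put $q=\lceil D_M/\varepsilon\rceil$. Consider the polynomials $P-(j/q)\det(A_k^TA_k)$, for all entries, all integers $|j|\le q$ and all $s<k\le M$. There are at most $MD_M^2(2q+1)$ of them.

If two points of $\Omega$ give the same sign vector, corresponding entries of the $Q_k$ differ by at most $1/q$. The operator norms of the differences are then at most $\varepsilon$. Choose one point of $\Omega$ for each sign vector that occurs. Since $M\ge2$ and $n<D_M\le(M+1)^m$, the bound on $\#Y$ follows. ∎

**Proof of Theorem 2.1(a).** The error bound follows from the inclusion by truncating $\sum f_j$. For $d=2$, or for bounded $s$ and large $C$, the inclusion follows from $\mathcal P_s\subset N_n$. So let $m\ge2$.

Let $L$ be a large integer and $q=\lceil L^{1/4}\rceil$. Let $A$ be the least odd integer such that
$$J:=L+1-qA\le\sqrt{2L}-3q.$$
Then $J=\sqrt{2L}+O(q)$. For $0\le j\le L$, let $a_j$ be the least odd integer that is at least $\max\{A,(j+1)/q\}$. Put $h_j=a_j-A$, $h=h_L$ and $\bar a=A+h$.

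We have $h_j=0$ if $j+1\le qA$, and $qh_j\le j+1-qA+2q$ otherwise. Therefore
$$q\Big(\sum_jh_j+C_0h\Big)\le\frac{J(J+1)}2+2qJ+C_0(J+2q)\le L-q\sqrt{2L}+O(\sqrt L).$$
Since $qA\ge L-\sqrt{2L}$, condition (4.2) holds for large $L$. Lemmas 4.1 and 4.2 give a regular null rule for $(\Pi_{qa_j-1})_j$. Denote its number of nodes, given by (4.6), by $n_L$.

The map $\Psi$ is thus onto, and $\Pi_j\subset\Pi_{qa_j-1}$. Hence the numbers $\sum_{i\le n_L}c_{j,i}z_i^\mu$, for $|\mu|\le j\le L$, can be prescribed arbitrarily and simultaneously. By the multinomial theorem, every polynomial in $\mathcal P_L$ has the form
$$\sum_{i=1}^{n_L}\sum_{j=0}^Lc_{j,i}\big((1,z_i)\cdot x\big)^j.$$
So $\mathcal P_L\subset N_{n_L}$.

It remains to estimate $n_L$. We have
$$q\bar a=L+O(q),\qquad qA=L+O(\sqrt L),\qquad qh=\sqrt{2L}+O(q).$$
In both cases of Lemma 4.1,
$$\bar a^m-N=\kappa_d\,mhA^{m-1}\big(1+O(L^{-1/4})\big).$$
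Also $\binom qm=(q^m/m!)(1+O(L^{-1/4}))$. Substituting in (4.6) and using Bernoulli's inequality, we get
$$m!\,n_L=L^m-\kappa_dmL^{m-1}\sqrt{2L}+O(L^{m-3/4})\le\big(L-\kappa_d\sqrt{2L}+C_2L^{1/4}\big)^m$$
for some $C_2=C_2(d)$.

Take $L=\lfloor s+\kappa_d\sqrt{2s}-2C_2s^{1/4}\rfloor$. For large $s$ we have $s\le L\le2s$, so $n_L\le s^m/m!\le n$. ∎

**Proof of Theorem 2.1(b).** Put $J=k-s$ and $T=\sum_{s<j\le k}(D_j-n)$. The sequence $D_j$ is convex, and $D_{s+2}-D_{s+1}=mD_{s+1}/(s+2)$. Since $n<D_{s+1}$,
$$T\ge mn\,\frac{J(J-1)}{2(s+2)}.$$
For $\Delta\ge3$ we have $J(J-1)\ge2(s+2)+\Delta\sqrt{2s}$ and $J(J-1)\ge J^2/2$. Together with $s+2\le3s$, this gives
$$T\ge mn\Big(1+\frac{\Delta}{5\sqrt s}\Big),\qquad T\ge\frac{nJ^2}{12s}.\tag{5.1}$$

Let $u$ be uniform on the unit sphere of $\mathbf R^D$, and let $Q$ be an orthogonal projection of rank $p$, with $1\le p<D$. By [4, Lemma 2.2], $\Pr\{\|Qu\|^2\le xp/D\}\le(ex)^{p/2}$ for all $x>0$. Hence
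$$\Pr\{\|Qu\|\le\eta\}\le(\eta\sqrt{eD})^p.\tag{5.2}$$

Choose $C_3=C_3(d)\ge C_1$ so that $H:=k^{C_3}\ge2\sqrt{eD_k}$, and set $\varepsilon=H^{-3T/(T-mn)}$. Take $Y$ from Lemma 5.2 with $M=k$.

Suppose that some $y\in\Omega$ has $\|Q_j(y)u_j\|\le\varepsilon$ for all $s<j\le k$. Then some $y'\in Y$ satisfies the same inequalities with $2\varepsilon$. By independence and (5.2), this has probability at most
$$(H/\varepsilon)^{mn}(H\varepsilon)^T\le H^{2T}\varepsilon^{T-mn}=H^{-T}\le e^{-T}.$$
Outside this event, Lemma 5.1 and $w_j\ge\delta(j+2)^{-2}$ give
$$E_n(f)^2\ge\varepsilon^2\min_{s<j\le k}b_j^2\ge\varepsilon^2\delta R^2\lambda_k(k+2)^{-2}.$$
By (5.1), $T/(T-mn)\le1+5\sqrt s/\Delta$ and $T\ge n(k-s)^2/(12s)$. The assertion follows. ∎

**Proof of Theorem 2.2.** Condition on $(b_k)$, and write $\sigma=\sigma_n(f)$. We use concentration on products of spheres. If
$$|X(u)-X(u')|^2\le\sigma^2\sum_kD_k\|u_k-u_k'\|^2,\tag{5.3}$$
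then $\operatorname{Var}X\le2\sigma^2$ and $\Pr\{\pm(X-\mathbf EX)>x\sigma\}\le e^{-x^2/4}$ for $x>0$. This follows from the logarithmic Sobolev inequality on $\mathbf S^{D-1}$, whose constant is $D-1\ge D/2$, by tensorization and Herbst's argument [8, Chapter 5].

For $y\in\Omega$, the function $X_{y,M}$ satisfies (5.3). Since $Q_k(y)$ has rank $D_k-n$ for $k>s$, we have $\mathbf EX_{y,M}^2=\Phi_{n,M}^2$. Thus
$$\Phi_{n,M}-\sqrt2\,\sigma\le\mathbf EX_{y,M}\le\Phi_{n,M}.$$
These facts extend to $M=\infty$ by uniform convergence.

Take $Y$ from Lemma 5.2 with $\varepsilon=(MD_M)^{-1/2}$. Since $\sum_{s<k\le M}b_k^2\le\sigma^2MD_M$, each $X_{y,M}$ is within $\sigma$ of some $X_{y',M}$ with $y'\in Y$. Fix $y^0\in\Omega$. Outside an event of probability at most $(\#Y+1)e^{-t^2/16}$,
$$\inf_{y\in\Omega}X_{y,M}\ge\Phi_{n,M}-(1+\sqrt2+t/2)\sigma,\qquad X_{y^0,\infty}\le\Phi_n+t\sigma/2.$$
If $C$ is large, then $t\ge6$ and $\log(\#Y+1)\le t^2/32$. Lemma 5.1 completes the proof. The upper bound uses only the fixed directions given by $y^0$. ∎

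**Proof of Corollary 2.3.** Under $\rho_\delta$, the quantities $\Phi_{n,M}$ and $\sigma_n$ are deterministic, and $w_k\sim\delta k^{-1-\delta}$.

(i) Put $p=r+\delta$, so that $b_k^2\sim\delta R^2k^{-1-p}$. Comparison with an integral gives
$$\Phi_{n,s^2}^2\sim\Phi_n^2\sim\delta R^2s^{-p}\int_1^\infty x^{-1-p}(1-x^{-m})\,dx=\frac{\delta mR^2}{p(p+m)}s^{-p}.$$
Moreover $\sigma_n^2=O(s^{-d}\Phi_n^2)$ and $n\log s=o(s^d)$. Apply Theorem 2.2 with $M=s^2$ and $t$ a small multiple of $\varepsilon s^{d/2}$. For large $n$, the probability in (2.2) is at most $e^{-c\varepsilon^2s^d}$. The Borel–Cantelli lemma gives the almost sure statement.

For the reverse estimate in (2.2), fix $x>1$ and $0<\eta<1$ such that, for large $n$,
$$\sum_{k>xs}b_k^2+\eta^2\sum_{k>s}b_k^2\le\Phi_n^2/4.$$
Fix $y^0\in\Omega$ and a unit vector in each $V_k(y^0)$. If $u_k$ is within $\eta$ of this vector for all $s<k\le xs$, then $E_n(f)\le\Phi_n/2$. The unit sphere of $\mathcal V_k$ is covered by at most $(3/\eta)^{D_k}$ caps of radius $\eta$. Hence this event has probability at least $\prod_{k\le xs}(\eta/3)^{D_k}\ge e^{-C's^d}$. Since $s^d\asymp n^{d/(d-1)}$, this proves (2.2).

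(ii) Put $\ell=s^{1-\gamma}/(a\gamma)$. For $1\le j\le s$,
$$b_{s+j}^2/b_s^2\le e^{-j/(2\ell)},\qquad 0\le1-n/D_{s+j}\le mj/s.$$
When $j/\ell\to x\in(0,\infty)$, the first quantity tends to $e^{-x}$ and the second is asymptotic to $mj/s$. The degrees above $2s$ contribute at most $R^2e^{-a(2s)^\gamma}$ to $\Phi_n^2$. Dominated convergence therefore gives
$$\Phi_{n,2s}^2\sim\Phi_n^2\sim\frac{m\ell^2b_s^2}{s}\int_0^\infty xe^{-x}dx\sim\frac{\delta mR^2}{a^2\gamma^2}s^{-\delta-2\gamma}e^{-as^\gamma}.$$
Apply Theorem 2.2 with $M=2s$ and $t=C\sqrt{n\log M}$. Since $\sigma_n^2\le b_s^2/n$,
$$t^2\sigma_n^2/\Phi_n^2=O(s^{2\gamma-1}\log s)\to0.$$
The failure probabilities are summable and $\nu=s+O(1)$, so (ii) follows.

(iii) Theorem 2.1(a) gives, uniformly on $\mathcal H_K^R$,
$$-\log E_n(f)^2\ge as^\gamma+\big(\sqrt2\,a\gamma-o(1)\big)s^{\gamma-1/2}.$$
Fix $\varepsilon>0$, and use Theorem 2.1(b) with $\Delta=\varepsilon\sqrt s+O(1)$. The failure probability is at most $e^{-n/6}$. So almost surely, for all large $n$,
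$$-\log E_n(f)^2\le as^\gamma+\big((\sqrt2+\varepsilon)a\gamma+o(1)\big)s^{\gamma-1/2}+O_\varepsilon(\log s).$$
The last term is negligible because $\gamma>1/2$. Let $\varepsilon\to0$ along a sequence, and note that $\nu^\gamma-s^\gamma=O(s^{\gamma-1})$. This proves (iii). Since $\rho_\delta$ is carried by $\mathcal H_K^R$, the formula for the supremum follows too. ∎

**Proof of Corollary 2.4.** Choose $x'\in(1,x)$ with $\theta<1-(x')^{-m}$. Put $M=\lfloor xs\rfloor$ and $I=\{k:x's<k\le M\}$. Let $b_k^2=R^2\lambda_M/\#I$ for $k\in I$, and $b_k=0$ otherwise. Then $\|f\|_K^2=\sum b_k^2/\lambda_k\le R^2$, and
$$\Phi_{n,M}^2\ge\big(1-(x')^{-m}-o(1)\big)R^2\lambda_M,\qquad \sigma_n^2=O(s^{-d})R^2\lambda_M.$$
Apply Theorem 2.2 with $t$ a sufficiently small multiple of $s^{d/2}$. ∎
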